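# When Is Pseudo-Bayesian Optimization Bayesian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-Bayesian Optimization, introduced by Chen and Lam, feeds heuristic predictions and uncertainties into acquisition functions such as expected improvement (EI). It specifies no prior, but one might exist nonetheless. We ask when an algorithm makes the same queries as exact Bayesian EI under some prior with the same null sets as a Matérn Gaussian process. For smoothness $\nu>2$, and up to finitely many queries, this happens exactly when the algorithm's simple regrets are summable. We also show that under any integrable prior on smooth objectives with nondegenerate maxima, EI has simple regret $o(1/n)$ in every dimension $d$. The exponent is optimal for $d\ge2$. Finally, we derive sharp rates for two Pseudo-Bayesian recipes with minimum-distance uncertainty. On objectives with interior maxima, the local regression recipe is Bayesian only for $d=1$, and the nearest neighbor recipe exactly for $d\le3$.

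## 1 Introduction

Bayesian Optimization (BO) places a prior on an unknown objective and uses the posterior to choose each query. Chen and Lam [7] observed that convergence proofs need little of this structure. Their Pseudo-Bayesian Optimization (PseudoBO) framework combines a surrogate predictor (SP), an uncertainty quantifier (UQ) and an acquisition function (AF), each subject to its own axiom. For example, one may insert a local regression estimate and the distance to the nearest observation into the formula for EI.

Such an algorithm is designed without a prior, but that does not tell us whether its behavior is non-Bayesian. A Bayesian with a suitable non-Gaussian prior might make exactly the same queries. Our goal is to decide when such a prior exists.

Some restriction is needed, since a prior could be concentrated on objectives whose maximizers the algorithm hits by luck. We therefore take a Matérn Gaussian process (GP) as a reference and consider priors equivalent to it. These may weight objectives in any way, but must agree with the GP about which events are possible.

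Our main result is that, for $\nu>2$, *an algorithm that populates the search space is eventually Bayesian exactly when its simple regrets are summable*. The way it forms predictions and uncertainties plays no other role. The prior that we construct can be arbitrarily close to the GP in total variation. Outside a set of objectives of arbitrarily small probability, it reproduces every query.

The necessity argument also gives a result about BO itself. Under any integrable prior on smooth objectives with nondegenerate maxima, the simple regret of EI is almost surely $o(1/n)$, whatever the dimension. This includes hierarchical priors with random length scales, for which we know of no earlier dimension-free rate.

To apply the criterion, we need rates for PseudoBO, which [7] leaves open. With the minimum-distance UQ, we obtain the sharp orders $n^{-2/d}$ for fixed-bandwidth local regression and $n^{-4/d}$ for the nearest neighbor. The same recipe can thus be Bayesian in one dimension and fail to be so in the next.

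Section 2 discusses earlier work. Section 3 states the general theory, Section 4 applies it to the recipes of [7], and Section 5 concludes. The proofs are in the Appendices.

## 2 Related Works

### 2.1 Literature on BO and PseudoBO Theory

**Consistency.** Vazquez and Bect [18] prove that EI populates the search space under a no-empty-ball condition. Bect, Bachoc and Ginsbourger [3] prove almost sure consistency for GPs with continuous paths. Their supermartingale argument makes the maximal expected improvements summable, and it is the starting point of our necessity proofs. Beyond GPs, [7] gives axioms for consistency, [2] verifies them for a nearest neighbor ensemble, and [20] pairs kernel regression with density-based exploration.

**Convergence Rates.** On the reproducing kernel Hilbert space of a Matérn kernel, Bull [6] bounds the simple regret of EI by $n^{-\min(\nu,1)/d}$, up to logarithms. A 2026 result of Vazquez and Petit, as reported in [12], improves this to $n^{-\nu/d}$. These are worst-case bounds for a fixed GP, whereas ours is an almost sure bound for a general prior. Nondegenerate maxima are exploited in [8] to obtain fast rates for a different GP algorithm.

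Our proofs borrow the coordinate steps of direct search [10], the packing arguments of optimistic optimization [13], and the quasi-uniformity of relaxed greedy designs [15].

### 2.2 Literature on Bayesian Rationalization

**Priors That Justify a Given Policy.** This theme goes back to Wald's complete class theorems [19]. Shmaya and Yariv [16] show that Bayesian updating can have almost no testable content when beliefs are unrestricted. Closest in spirit to our construction is the "dogmatic prior" of Leike and Hutter [11], which makes a reinforcement learner follow a prescribed policy by threatening punishment for deviations. Threats are unavailable here, because improvements are nonnegative. We use promises of reward instead, and integrability limits their total size.

**Sensitivity to the Prior.** Equivalent priors have posteriors that merge [4], and equivalent Gaussian priors give asymptotically efficient predictions [17]. Posterior expectations can nevertheless be brittle under small changes of the prior [14]. We show that the convergence exponent of EI takes every value above one within a single equivalence class.

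## 3 Theory of Bayesian Rationalization

We maximize a continuous function $f$ on $\mathcal X=[0,1]^d$ from exact observations. An *algorithm* $\pi$ starts at a fixed point $x_1$ and chooses $x_{n+1}$ as a Borel function of the history $\mathcal D_n=((x_i,f(x_i)))_{i\le n}$. Write
$$X_n=\{x_1,\dots,x_n\},\qquad M_n=\max_{i\le n}f(x_i),\qquad Z^*=\max_{\mathcal X}f,\qquad r_n=Z^*-M_n .$$
We call $r_n$ the simple regret. The distance from $x$ to $X_n$ is $\Delta(x,X_n)$.

A *prior* $P$ is the law of a random element $F$ of $C(\mathcal X)$. It is *integrable* if $\mathbb E_P\|F\|_\infty<\infty$. Along the run of $\pi$, its expected improvement is the continuous function
$$\mathrm{EI}^P_n(x)=\mathbb E_P\big[(F(x)-M_n)_+\mid\mathcal D_n\big].$$
We use two notions of agreement, both defined up to $P$-null sets of objectives.

- $\pi$ *follows* $P$ on $f$ if $x_{n+1}$ is the unique maximizer of $\mathrm{EI}^P_n$ for all large $n$.
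- $\pi$ *weakly follows* $P$ on $f$ if, for some $c=c(f)>0$, we have $\mathrm{EI}^P_n(x_{n+1})\ge c\max_x\mathrm{EI}^P_n(x)$ for all large $n$.

Our necessary conditions assume only the weak notion, while our construction achieves the strong one.

### 3.1 A Rate That Every Prior Attains

Call $f$ *regular* if it is $C^2$ and has a unique maximizer $x^*$ that is nondegenerate in the following sense. Let $\Phi$ be the face of $\mathcal X$, possibly $\mathcal X$ itself, whose relative interior contains $x^*$. Then the Hessian of $f|_\Phi$ at $x^*$ is negative definite, and $\partial_if(x^*)\ne0$ for each coordinate $i$ that is constant on $\Phi$.

**Theorem 3.1 (Dimension-free rate under any prior).** *Let $P$ be integrable. For $P$-almost every $f$, if $f$ is regular and $\pi$ weakly follows $P$ on $f$, then $nr_n\to0$.*

In particular, EI itself has regret $o(1/n)$ under every integrable prior with regular paths. To see why, imagine an onlooker who sees the same data and proposes a small step from the best point so far. EI expects to gain at least as much as the onlooker in each round, and its total gain is bounded. The onlooker's gains must therefore be summable, which is impossible if the best point approaches the maximizer too slowly.

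### 3.2 An Exact Criterion

Let $P_0$ be the law of a centered Matérn GP with smoothness $\nu$ and any fixed variance and length scale. For $\nu>2$ its paths are almost surely regular. Indeed, the maximizer is unique because the increments have positive variance [9, Lemma 2.6]. The paths are Morse functions on the cube because the first two derivatives are jointly nondegenerate and Hölder continuous in mean square [1, Section 11.3].

**Theorem 3.2 (Summable regret is necessary).** *Let $\nu>2$, and let $P\ll P_0$ be integrable. For $P$-almost every $f$ on which $\pi$ weakly follows $P$, we have $\sum_nr_n<\infty$.*

The converse requires one property of the algorithm.

**Assumption 3.3 (Population without repetition).** For every continuous $f$, the queries of $\pi$ are distinct and dense in $\mathcal X$.

Density is what the sequential no-empty-ball property of [7] is designed to guarantee.

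**Theorem 3.4 (Summable regret is sufficient).** *Let $\nu>0$ and $\epsilon\in(0,1)$. Suppose that $\pi$ satisfies Assumption 3.3, and put $\Omega=\{f:\sum_nr_n<\infty\}$. There is a prior $P$ with the following properties.*

1. *$P$ is equivalent to $P_0$ and within $\epsilon$ of it in total variation. All moments of $\|F\|_\infty$ are finite under $P$.*
2. *$\pi$ follows $P$ on almost every $f\in\Omega$.*
3. *For all $f\in\Omega$ outside a set of $P_0$-probability at most $\epsilon$, the query $x_{n+1}$ is the unique maximizer of $\mathrm{EI}_n^P$ for every $n\ge1$.*

The prior assigns a small probability to a narrow peak at each point that $\pi$ is going to query. These peaks must outweigh the improvements available elsewhere, and summable regret keeps their total expected size finite.

The difficulty is that the peaks intended for later queries are already visible in the current posterior. The peak for the next query must beat all of them, although consecutive peaks can have almost equal strength. It must also place the maximum of EI exactly at $x_{n+1}$. We achieve this by mixing smooth peaks of many widths, which gives EI a cusp there.

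Theorems 3.2 and 3.4 together answer our question.

**Corollary 3.5 (Characterization).** *Let $\nu>2$, let $\pi$ satisfy Assumption 3.3, and let $\mathcal F$ be a Borel set of objectives. The following are equivalent.*

1. *$\pi$ follows some integrable prior equivalent to $P_0$ on almost every $f\in\mathcal F$.*
2. *$\pi$ weakly follows some such prior on almost every $f\in\mathcal F$.*
3. *$\sum_nr_n<\infty$ for $P_0$-almost every $f\in\mathcal F$.*

When these conditions hold, we say that $\pi$ is *Bayesian on $\mathcal F$*.

## 4 Revisiting the PseudoBO Cookbook

Let $\Psi(z)=\mathbb E(N-z)_+$ for a standard normal variable $N$. Given an SP $\hat f_n$ and a UQ $\hat\sigma_n$, PseudoBO with EI as its AF chooses
$$x_{n+1}\in\arg\max_xW_n(x),\qquad W_n(x)=\hat\sigma_n(x)\,\Psi\!\left(\frac{M_n-\hat f_n(x)}{\hat\sigma_n(x)}\right).\tag{1}$$
Both SPs below satisfy $\hat f_n\le M_n$, so $W_n=0$ wherever $\hat\sigma_n=0$. As in [7], we assume that the maximum is attained. Ties are broken by any Borel rule.

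**Assumption 4.1 (Distance-type UQ).** There are $\theta\in(0,2]$ and $c,C>0$ such that $c\,\Delta(x,X_n)^\theta\le\hat\sigma_n(x)\le C\Delta(x,X_n)^\theta$.

The case $\theta=1$ covers the minimum-distance UQ. It also covers hybrids of that UQ with a randomized prior standard deviation built from the nearest neighbor and uniformly Lipschitz prior functions.

Let $\mathcal F_\circ$ be the set of regular objectives whose maximizer is interior. We say that the regret has *sharp order $n^{-p}$* if, for every $f\in\mathcal F_\circ$,
$$r_n=O(n^{-p}),\qquad\text{and}\qquad\limsup_n n^pr_n>0\ \text{ unless some query equals }x^*.$$

### 4.1 Local Regression as SP

Let $\hat f_n(x)=\sum_iK(x-x_i)f(x_i)/\sum_iK(x-x_i)$, where $K$ is fixed, continuous and positive. The experiments in [7] use a Gaussian $K$ with a fixed bandwidth.

**Proposition 4.2 (Local regression is space-filling).** *Under Assumption 4.1, algorithm (1) with this SP satisfies Assumption 3.3. Moreover, $\max_x\Delta(x,X_n)\le Cn^{-1/d}$, with $C$ independent of $f$. The regret has sharp order $n^{-2/d}$.*

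This is the order of grid search. A positive fraction of the queries falls in every open set, so the cumulative regret is linear on every nonconstant objective. The constants can be very large for small bandwidths, and the result does not conflict with good performance at moderate budgets.

### 4.2 Nearest Neighbor as SP

Now let $\hat f_n(x)$ be the value of $f$ at a point of $X_n$ nearest to $x$.

**Proposition 4.3 (Rate of the nearest neighbor).** *Under Assumption 4.1, algorithm (1) with this SP satisfies Assumption 3.3. For $\theta<2$, its regret has sharp order $n^{-4/(d(2-\theta))}$. For $\theta=2$ and $f\in\mathcal F_\circ$, we have $r_n\le C\exp(-cn^{2/(d+2)})$, with $c,C>0$ depending on $f$.*

### 4.3 Which Recipes Are Bayesian

**Corollary 4.4 (Critical dimensions).** *For $\nu>2$, the recipes are classified as follows.*

| SP | Order of the UQ | Regret | Bayesian on $\mathcal F_\circ$ exactly when |
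|---|---|---|---|
| Local regression | $\Delta^\theta$ | $n^{-2/d}$ | $d=1$ |
| Nearest neighbor | $\Delta$ | $n^{-4/d}$ | $d\le3$ |
| Nearest neighbor | $\Delta^\theta$, $\theta<2$ | $n^{-4/(d(2-\theta))}$ | $d(2-\theta)<4$ |
| Nearest neighbor | $\Delta^2$ | $O(\exp(-cn^{2/(d+2)}))$ | always |

*In the negative cases, let $P$ be any integrable prior, not necessarily related to $P_0$. For $P$-almost every $f\in\mathcal F_\circ$, either the algorithm queries $x^*$ exactly or it does not weakly follow $P$.*

Read in the other direction, the table provides new examples of Bayesian behavior.

**Corollary 4.5 (Every exponent above one occurs).** *Let $\nu>2$, $d\ge2$, $p>1$ and $\epsilon\in(0,1)$. There is a prior $P$ as in part 1 of Theorem 3.4 whose EI algorithm satisfies*
$$0<\limsup_n n^pr_n<\infty$$
*for all $f\in\mathcal F_\circ$ outside a set of $P_0$-probability at most $\epsilon$.*

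Since $P_0$ has full support, $P_0(\mathcal F_\circ)>0$. The exponent in Theorem 3.1 therefore cannot be improved for $d\ge2$, even among priors equivalent to a Matérn GP.

## 5 Conclusion and Future Works

Within the equivalence class of a smooth Matérn GP, summable regret is the only asymptotic restriction that Bayesian EI places on an algorithm satisfying Assumption 3.3. Some PseudoBO recipes are therefore Bayesian. The others are distinguished from Bayesian EI by converging too slowly.

Several questions remain. For $\nu\le2$ we have proved sufficiency but not necessity. We have treated only EI, and other AFs should lead to other criteria. Our rates do not cover the fixed-bandwidth randomized prior term in the hybrid UQ implemented in [7]. Finally, our priors are tailored to the algorithm, and it would be useful to know which recipes arise from a tractable family of priors.

## References

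[1] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[2] M. Bafna, S. A. Jadhav and D. Sweet. Taking the GP out of the loop. arXiv:2506.12818.

[3] J. Bect, F. Bachoc and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25, 2019.

[4] D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Ann. Math. Statist.*, 33, 1962.

[5] V. I. Bogachev. *Gaussian Measures*. AMS, 1998.

[6] A. D. Bull. Convergence rates of efficient global optimization algorithms. *J. Mach. Learn. Res.*, 12, 2011.

[7] H. Chen and H. Lam. Pseudo-Bayesian optimization. arXiv:2310.09766.

[8] N. de Freitas, A. Smola and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.

[9] J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.*, 18, 1990.

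[10] T. Kolda, R. Lewis and V. Torczon. Optimization by direct search: new perspectives on some classical and modern methods. *SIAM Review*, 45, 2003.

[11] J. Leike and M. Hutter. Bad universal priors and notions of optimality. *COLT*, 2015.

[12] Y. Liu. Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813.

[13] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NIPS*, 2011.

[14] H. Owhadi, C. Scovel and T. Sullivan. On the brittleness of Bayesian inference. *SIAM Review*, 57, 2015.

[15] L. Pronzato and A. Zhigljavsky. Quasi-uniform designs with optimal and near-optimal uniformity constant. *J. Approx. Theory*, 294, 2023.

[16] E. Shmaya and L. Yariv. Experiments on decisions under uncertainty: a theoretical framework. *Amer. Econ. Rev.*, 106, 2016.

[17] M. L. Stein. Asymptotically efficient prediction of a random field with a misspecified covariance function. *Ann. Statist.*, 16, 1988.

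[18] E. Vazquez and J. Bect. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *J. Statist. Plann. Inference*, 140, 2010.

[19] A. Wald. *Statistical Decision Functions*. Wiley, 1950.

[20] T. Zhu, H. Zhou, K. Jin, X. Xu, Q. Yuan and L. Ji. Bayesian optimization by kernel regression and density-based exploration. arXiv:2502.06178.

# Appendices

We use two standard facts about $P_0$.

- Although the design is adaptive, the law of $F$ given $\mathcal D_n$ is the usual Gaussian posterior [3, Section 2].
- A Gaussian measure is equivalent to its translate by any element of its Cameron–Martin space [5, Theorem 2.4.5]. For a Matérn posterior, this space contains every smooth function that vanishes on $X_n$.

## A.1 Proof of Theorem 3.1

A *proposal sequence* is a sequence $z_n\in\mathcal X$ in which $z_n$ is a Borel function of $\mathcal D_n$. Its gain at step $n$ is $(f(z_n)-M_n)_+$. A proposal that falls outside $\mathcal X$ is understood to be projected onto $\mathcal X$.

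**Lemma A.1.** *Let $P$ be integrable, and fix countably many proposal sequences. For $P$-almost every $f$ on which $\pi$ weakly follows $P$, each of them has finite total gain, and $r_n\to0$.*

*Proof.* For rational $c>0$, let $E_n$ be the $\mathcal D_n$-measurable event that $\mathrm{EI}_n^P(x_{n+1})\ge c\max_x\mathrm{EI}_n^P(x)$. Since $(F(x_{n+1})-M_n)_+=M_{n+1}-M_n$, conditioning on $\mathcal D_n$ gives
$$c\,\mathbb E_P\sum_n\mathbf 1_{E_n}(F(z_n)-M_n)_+\le\mathbb E_P\sum_n(M_{n+1}-M_n)\le2\,\mathbb E_P\|F\|_\infty .$$
This proves the first claim. Applying it to constant proposals from a countable dense set gives $M_n\to Z^*$. ∎

Suppose that $f$ is regular and $r_n\to0$. The earliest best point among the first $n$ queries then converges to $x^*$. Let $p_n$ be its projection onto the face $\Phi$. Call a coordinate *free* if it varies on $\Phi$.

Near $x^*$, the function $f$ increases toward $\Phi$ in each coordinate that is not free, and $f|_\Phi$ is strongly concave. Hence, for large $n$,
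$$f(p_n)\ge M_n,\qquad Z^*-f(p_n)\le C\sum_{i\text{ free}}(\partial_if(p_n))^2.\tag{2}$$
By (2) and Taylor's theorem, there are $t_0,L>0$ such that, for large $n$, free $i$ and $0\le t\le t_0$,
$$\sum_\pm\big(f(p_n\pm te_i)-M_n\big)_+\ge t|\partial_if(p_n)|-Lt^2.\tag{3}$$
Here $C$, $t_0$ and $L$ depend on $f$.

Apply Lemma A.1 to the proposals $p_n$ and $p_n\pm\eta n^{-1/2}e_i$, formed for every face, every coordinate and every rational $\eta>0$. Take a regular $f$ for which its conclusion holds.

Suppose that $r_N\ge2a/N$ for some $a>0$ and infinitely many $N$. Then $r_n\ge a/n$ for $N/2\le n\le N$. For large such $n$, (2) leaves two possibilities. Either $f(p_n)-M_n\ge a/(2n)$, or $|\partial_if(p_n)|\ge bn^{-1/2}$ for some free $i$, where $b=\sqrt{a/(2Cd)}$.

Fix a rational $\eta\le b/(2L)$. In the second case, (3) gives a gain of at least $\eta b/(2n)$. Thus a fixed finite set of proposal sequences gains at least a fixed positive amount on each of infinitely many disjoint blocks $[N/2,N]$. This contradicts Lemma A.1. ∎

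## A.2 Proof of Theorem 3.2

For each face and each of its free coordinates $i$, define $p_n$ as above and put
$$\xi_n=\partial_iF(p_n),\qquad s_n^2=\mathbb E_{P_0}[\xi_n^2\mid\mathcal D_n],\qquad t_n=\min(s_n,1).$$
We first show that the following implication holds $P_0$-almost surely:
$$\sum_nt_n^2\,\mathbf 1\{|\xi_n|\ge\kappa t_n\}<\infty\ \text{ for all }\kappa>0\quad\Longrightarrow\quad\sum_n\xi_n^2<\infty.\tag{4}$$

A Gaussian variable with second moment one has density bounded by an absolute constant on $[-1/2,1/2]$. Therefore $P_0(|\xi_n|<\kappa t_n\mid\mathcal D_n)\le C_0\kappa$ for $\kappa\le1/2$.

Let $\tau_K\le\infty$ be the first $n$ with $\sum_{k\le n}t_k^2\ge K$, and let
$$Y_K=\sum_{n\le\tau_K}t_n^2\,\mathbf 1\{|\xi_n|<\kappa t_n\}.$$
Conditioning term by term gives $\mathbb E_{P_0}Y_K\le C_0\kappa(K+1)$. On the event that the hypothesis of (4) holds and $\sum t_n^2=\infty$, we have $Y_K/K\to1$. By Fatou's lemma, this event has probability at most $C_0\kappa$. Since $\kappa$ is arbitrary, it is null.

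The hypothesis of (4) thus implies $\sum t_n^2<\infty$, and hence $\sum s_n^2<\infty$. For every $K$ we also have
$$\mathbb E_{P_0}\sum_n\xi_n^2\,\mathbf 1\Big\{\sum_{k\le n}s_k^2\le K\Big\}\le K,$$
which completes the proof of (4).

Because $P\ll P_0$, both (4) and regularity hold $P$-almost surely. Apply Lemma A.1 to the proposals $p_n$ and $p_n\pm\eta t_ne_i$, for all faces, free coordinates and rational $\eta>0$. Take an $f$ for which these conclusions hold, and use the face of its maximizer.

Given $\kappa$, choose a rational $\eta\le\min(t_0,\kappa/(2L))$. By (3), the two proposals in direction $i$ gain at least $\eta\kappa t_n^2/2$ whenever $n$ is large and $|\xi_n|\ge\kappa t_n$. So the hypothesis of (4) holds for each free $i$, and (2) gives $\sum_n(Z^*-f(p_n))<\infty$. The proposal $p_n$ gives $\sum_n(f(p_n)-M_n)_+<\infty$. Adding these two sums proves the theorem. ∎

## A.3 Proof of Theorem 3.4

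We prove the theorem with $2\epsilon$ in place of $\epsilon$. Quantities such as $x_n$, $M_n$ and $r_n$ are regarded as functions of the objective $g$. Write
$$I_m(g,x)=(g(x)-M_m(g))_+,\qquad\operatorname{osc}g=\max g-\min g.$$

**Step 1: the strength of the peaks.** Let $A_m$ be the event $\{P_0(\Omega\mid\mathcal D_m)\ge\epsilon\}$. Since the queries are dense, the infinite history determines $g$. Lévy's theorem gives $P_0(\Omega\mid\mathcal D_m)\to\mathbf 1_\Omega$. Almost surely, then, $A_m$ holds for all large $m$ on $\Omega$, and for only finitely many $m$ off $\Omega$. Stopping at the first failure of $A_m$ also gives
$$P_0\Big(\Omega\cap\bigcup_mA_m^c\Big)\le\epsilon.\tag{5}$$

Set $u_k=M_{k+2}-M_k$ on $\Omega$, and $u_k=r_k\mathbf 1_{A_k}$ off $\Omega$. In both cases, on $A_m$,
$$M_{n+1}-M_m\le\sum_{k=m}^{n-1}u_k\quad(n>m),\qquad r_m\le\sum_{k\ge m}u_k.\tag{6}$$
Moreover, $\sum_kku_k<\infty$ almost surely. On $\Omega$ this sum equals $\sum_m(r_m+r_{m+1})$, and off $\Omega$ it has finitely many nonzero terms.

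Choose $k_1<k_2<\cdots$ with $P_0(\sum_{k\ge k_i}ku_k>2^{-i})\le2^{-i}$, and let $w_k=2+\#\{i:k_i\le k\}$. This deterministic sequence is nondecreasing and tends to infinity. By the Borel–Cantelli lemma, $\sum_kkw_ku_k<\infty$ almost surely. Hence
$$V_m=\sum_{k\ge m}\big((w_k+1)u_k+2^{-k}\big),\qquad S=\sum_{m\ge1}V_m$$
are almost surely finite.

Let $Q$ be the probability measure proportional to $e^{-\eta S}P_0$, with $\eta>0$ small enough that $Q$ is within $\epsilon$ of $P_0$ in total variation. Under $Q$, both $S$ and $\|g\|_\infty$ have all moments.

**Step 2: the shape of the peaks.** Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ supported in the open unit ball, with $\varphi(0)=1$. For $n,j\ge1$ and deterministic radii $\omega_{n,j}$, let $B_{n,j}$ be the open ball in $\mathcal X$ with center $x_{n+1}$ and radius $\omega_{n,j}$. Define
$$T_{n,j}g=g+j\,\varphi\big((\cdot-x_{n+1})/\omega_{n,j}\big).$$
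Consider the conditions
$$2\omega_{n,j}\le\Delta(x_{n+1},X_n),\tag{7}$$
$$(w_n+1)\sup_{x\in B_{n,j}}|g(x)-g(x_{n+1})|\;+\;2\!\!\sum_{\substack{k>n\\ \|x_{k+1}-x_{n+1}\|<2\omega_{n,j}}}\!\!V_k\;<\;2^{-n-j}.\tag{8}$$
For almost every $g$, both hold once the radius is small enough, because $g$ is continuous, the queries are distinct and $S<\infty$. Choose the radii, decreasing to zero in $j$, so that (7) and (8) hold with $Q$-probability at least $1-2^{-n-j}$.

Condition (7) is $\mathcal D_n$-measurable. Under it, the added peak is $\mathcal D_n$-measurable and vanishes on $X_n$. Thus $T_{n,j}g$ has the same $\mathcal D_n$ and the same $x_{n+1}$ as $g$.

Apply the Cameron–Martin theorem conditionally on $\mathcal D_n$. It shows that the image under $T_{n,j}$ of $P_0$ restricted to (7) is absolutely continuous with respect to $P_0$. The same holds with the equivalent measure $Q$ in place of $P_0$. Let $q_{n,j}$ be the resulting $Q$-density.

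On (7), the value $q_{n,j}(T_{n,j}g)$ is almost surely finite. Choose a constant $b_{n,j}$ such that, with $Q$-probability at most $2^{-n-j}$, condition (7) holds but the following fails:
$$q_{n,j}(T_{n,j}g)\le b_{n,j}.\tag{9}$$

**Step 3: the prior.** Fix an integer $J_0\ge1$ with $P_0(2\operatorname{osc}g\ge J_0)\le\epsilon$. Let $J=J(g)$ be the least integer such that
$$J\ge\max\{J_0,\ 2\operatorname{osc}g,\ 2S/\epsilon\}$$
and (7)–(9) hold for all $n\ge1$ and all $j\ge J$. The $Q$-probability that one of these conditions fails for some $n$ and some $j\ge i$ is at most $2^{2-i}$. So $J$ is almost surely finite and has all moments.

For $j\ge J$, the extra improvement at the tip of a peak is
$$h_{n,j}=I_n(T_{n,j}g,x_{n+1})-I_n(g,x_{n+1})=j-(M_n-g(x_{n+1}))_+\in[j/2,\,j].$$
Give this peak the weight
$$a_{n,j}(g)=2^{J-1-j}\,V_n/h_{n,j},$$
and put $a_{n,j}=0$ for $j<J$. Since $J\ge2S/\epsilon$,
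$$\sum_na_{n,j}\le\epsilon\,2^{J-1-j}\quad(j\ge J),\qquad\sum_{n,j}a_{n,j}\le\epsilon.\tag{10}$$

Let $Q_{n,j}$ be the image of the measure $a_{n,j}Q$ under $T_{n,j}$. Our prior $P$ is the normalization of
$$P'=Q+\sum_{n,j}Q_{n,j}.$$
It is equivalent to $P_0$ and within $2\epsilon$ of it in total variation. By (10),
$$\mathbb E_P\|F\|_\infty^p\le C_p\,\mathbb E_Q(\|g\|_\infty+J)^p<\infty$$
for every $p\ge1$. This proves part 1.

**Step 4: a comparison for each objective.** For $n\ge m$, define
$$N_{m,n}(x)=\sum_{j\ge J}a_{n,j}\big(I_m(T_{n,j}g,x)-I_m(g,x)\big)\ge0.$$

*Claim. Suppose that $g\in A_m$, $J(g)<\infty$ and $0\le\lambda\le w_m$. Then $x_{m+1}$ is the unique maximizer of*
$$U(x)=\lambda I_m(g,x)+\sum_{n\ge m}N_{m,n}(x).\tag{11}$$

The weights were chosen so that $N_{m,m}(x_{m+1})=V_m$. Therefore
$$U(x_{m+1})\ge\lambda I_m(g,x_{m+1})+V_m.\tag{12}$$

The difference $I_m(T_{n,j}g,x)-I_m(g,x)$ vanishes outside $B_{n,j}$. Inside this ball, it is at most
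$$j-(M_m-g(x))_+\le\min\big\{2h_{n,j},\ h_{n,j}+(M_n-M_m)+v_n\big\},\tag{13}$$
where $v_n=|g(x)-g(x_{n+1})|$. In particular, $N_{m,k}\le2V_k\mathbf 1_{B_{k,J}}$.

Suppose that $x\in B_{n,j}\cap B_{k,J}$ with $k>n$. Condition (7) gives $\omega_{k,J}\le\|x_{k+1}-x_{n+1}\|/2$, and so $\|x_{k+1}-x_{n+1}\|<2\omega_{n,j}$. It follows from (8) that
$$(w_n+1)v_n+\sum_{k>n}N_{m,k}(x)<2^{-n-j}\qquad(x\in B_{n,j},\ j\ge J).\tag{14}$$

Now fix $x\ne x_{m+1}$. There are three cases.

*Case 1: $x$ lies in no ball $B_{n,J}$ with $n\ge m$.* By (6), $U(x)\le w_mr_m<V_m$.

*Case 2: the first $n\ge m$ with $x\in B_{n,J}$ satisfies $n>m$.* We have $I_m(g,x)\le M_{n+1}-M_m+v_n$. By (10) and (13), also $N_{m,n}(x)\le V_n+(M_n-M_m)+v_n$. Using (14) and then (6),
$$U(x)<V_n+(w_m+1)(M_{n+1}-M_m)+2^{-m}\le V_m.$$

*Case 3: $x\in B_{m,J}$.* Let $j$ be the largest index with $x\in B_{m,j}$. Only the peaks with indices $J,\dots,j$ contribute to $N_{m,m}(x)$, so
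$$N_{m,m}(x)\le(1-2^{J-1-j})V_m+v_m.$$
Since $I_m(g,x)\le I_m(g,x_{m+1})+v_m$, inequality (14) gives
$$U(x)<\lambda I_m(g,x_{m+1})+V_m-2^{J-1-j}V_m+2^{-m-j}.$$
The last two terms have a nonpositive sum, because $V_m\ge2^{-m}$ and $J\ge1$.

In each case, (12) shows that $U(x)<U(x_{m+1})$. This proves the claim.

**Step 5: the posterior.** It remains to account for peaks at points that have already been queried. Let $Z_{n,j}=dQ_{n,j}/dQ$. Since $a_{n,j}\le1$, we have $Z_{n,j}\le q_{n,j}$. By (9), the measure $Q_{n,j}$ is carried by $\{q_{n,j}\le b_{n,j}\}$. It is also carried by $\{M_{n+1}-M_n\ge j/2\}$, and it vanishes for $j<J_0$. Hence, almost surely,
$$\sum_{n<m}\sum_jZ_{n,j}\le\Lambda_m:=\sum_{n<m}\ \sum_{J_0\le j\le2(M_{n+1}-M_n)}b_{n,j}.$$

The variable $\Lambda_m$ is $\mathcal D_m$-measurable. Each objective allows only finitely many improvements of size at least $1/2$, so $\sup_m\Lambda_m<\infty$. If $2\operatorname{osc}g<J_0$, then $\Lambda_m=0$ for all $m$.

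Let $U_m(g,x)$ be the function (11) with
$$\lambda=1+\sum_{n<m}\sum_jZ_{n,j}(g)+\sum_{n\ge m}\sum_ja_{n,j}(g)\le2+\Lambda_m.$$
For $n\ge m$, the map $T_{n,j}$ preserves $\mathcal D_m$ wherever $a_{n,j}>0$. Thus, for every $\mathcal D_m$-measurable event $E$ and every $x$,
$$\int_EI_m(f,x)\,P'(df)=\int_EU_m(g,x)\,Q(dg).$$
Consequently,
$$\mathrm{EI}_m^P(x)=\frac{\mathbb E_Q[U_m(g,x)\mid\mathcal D_m]}{\mathbb E_Q[dP'/dQ\mid\mathcal D_m]}.$$

The function $U_m(g,\cdot)$ is continuous and bounded by $(2+\Lambda_m)\operatorname{osc}g+2S$. With regular conditional laws, both sides of the last identity are therefore continuous in $x$, and it holds almost surely for all $x$ at once.

Consider the $\mathcal D_m$-measurable event $A_m\cap\{2+\Lambda_m\le w_m\}$. On it, the claim applies to almost every $g$ under the conditional law, always with the same maximizer $x_{m+1}$. So $x_{m+1}$ is the unique maximizer of $\mathrm{EI}_m^P$.

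For almost every objective in $\Omega$, this event holds for all large $m$, because $w_m\to\infty$. This proves part 2. It holds for all $m$ if every $A_m$ occurs and $2\operatorname{osc}g<J_0$. Part 3 now follows from (5) and the choice of $J_0$. ∎

## A.4 Proof of Proposition 4.2

We begin with facts that apply to both SPs. Put
$$G_n=M_n-\hat f_n,\qquad\Delta_n=\Delta(x_{n+1},X_n),\qquad H_n=\max_x\Delta(x,X_n).$$
The function $(G,\sigma)\mapsto\sigma\Psi(G/\sigma)$ is homogeneous of degree one, nonincreasing in $G$ and strictly increasing in $\sigma$.

Both SPs average observed values, so $0\le G_n\le\operatorname{osc}f$. Thus $W_n$ vanishes on $X_n$ and is positive elsewhere, and the queries are distinct. Compactness gives $\Delta_n\to0$, so $\max_xW_n(x)\le C\Delta_n^\theta\to0$. At a point outside the closure of the queries, $W_n$ would stay bounded away from zero. This verifies Assumption 3.3.

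For $f\in\mathcal F_\circ$, we have $Z^*-f(x)\asymp\|x-x^*\|^2$ on $\mathcal X$. Hence $r_n\asymp\delta_n^2$, where $\delta_n=\Delta(x^*,X_n)$. If $x^*$ is never queried, then $\delta_{n+1}<\delta_n$ for infinitely many $n$. At each such step, the triangle inequality gives
$$\Delta_n\le2\delta_n.\tag{15}$$

Now consider local regression. Let $\kappa=\min K/\max K>0$, with both extrema taken over $\mathcal X-\mathcal X$. Every value of $G_n$ lies between $\kappa$ and $1/\kappa$ times the average $n^{-1}\sum_i(M_n-f(x_i))$. Therefore $G_n(x)\ge\kappa^2G_n(x')$ for all $x,x'$.

If $\hat\sigma_n(x)<\kappa^2\hat\sigma_n(x')$, monotonicity and homogeneity give $W_n(x)<\kappa^2W_n(x')$, so $x$ is not chosen. By Assumption 4.1, it follows that $\Delta_n\ge cH_n$, with $c$ independent of $f$.

Since $H_n$ is nonincreasing, the points of $X_n$ are $cH_n$-separated. A packing bound gives $H_n\le Cn^{-1/d}$, and hence $r_n=O(n^{-2/d})$. A covering bound gives $H_n\ge cn^{-1/d}$. At the steps in (15), we conclude that $\delta_n\ge cn^{-1/d}$. ∎

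## A.5 Proof of Proposition 4.3

Assumption 3.3 was verified in Appendix A.4, whose notation we keep. Fix $f\in\mathcal F_\circ$ and put $\beta=d(1-\theta/2)$. Distances in $\mathcal X$ are bounded, so each distance $t$ satisfies $t^2\le Ct^\theta$.

If $\|x-x^*\|^2\le\Delta(x,X_n)^\theta$, the nearest neighbor of $x$ has squared distance at most $C\Delta(x,X_n)^\theta$ from $x^*$. Then $G_n(x)\le C\hat\sigma_n(x)$. We have shown that
$$\|x-x^*\|^2\le\Delta(x,X_n)^\theta\quad\Longrightarrow\quad W_n(x)\ge c\,\Delta(x,X_n)^\theta.\tag{16}$$

**Upper bound.** Apply (16) at $x^*$, and use $\Psi(z)\le e^{-z}$ for $z\ge0$. This gives
$$c\,\delta_n^\theta\le W_n(x_{n+1})\le C\Delta_n^\theta\exp\!\left(-\frac{G_n(x_{n+1})}{C\Delta_n^\theta}\right).$$
When $\delta_n>0$, it follows that $\Delta_n\ge c_1\delta_n$ for a constant $c_1>0$, and that
$$G_n(x_{n+1})\le C\Delta_n^\theta\Big(1+\log\frac{\Delta_n}{c_1\delta_n}\Big).$$
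The nearest neighbor of $x_{n+1}$ has objective value $Z^*-G_n(x_{n+1})-r_n$, and $r_n\le C\Delta_n^2$. Quadratic growth and the triangle inequality therefore give
$$\|x_{n+1}-x^*\|^2\le C\Delta_n^\theta\Big(1+\log\frac{\Delta_n}{c_1\delta_n}\Big).\tag{17}$$

Fix $N$ with $\delta:=\delta_N>0$. Group the steps $n\le N$ by the integer $k\ge0$ for which $2^k\le\Delta_n/(c_1\delta)<2^{k+1}$. Only values with $2^k\delta\le C$ occur.

The queries $x_{n+1}$ in group $k$ are $2^kc_1\delta$-separated. By (17), they lie in a ball of radius $C(k+1)^{1/2}(2^k\delta)^{\theta/2}$. Comparing volumes yields
$$N\le C\sum_{k\ge0:\ 2^k\delta\le C}(k+1)^{d/2}(2^k\delta)^{-\beta}.$$
For $\theta<2$, the right side is at most $C\delta^{-\beta}$, so $r_N=O(N^{-2/\beta})$. For $\theta=2$, it is at most $C\log^{1+d/2}(e+1/\delta)$, which gives the stated stretched exponential bound.

**Lower bound for $\theta<2$.** At a step satisfying (15), we have $\max_xW_n(x)\le C\delta_n^\theta$. Take any $x$ with $\|x-x^*\|^2\le\delta_n^\theta$. Either $\Delta(x,X_n)\le\delta_n$, or (16) applies and gives $\Delta(x,X_n)\le C\delta_n$.

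Thus $n$ balls of radius $C\delta_n$ cover the ball of radius $\delta_n^{\theta/2}$ around $x^*$, which lies in $\mathcal X$ for large $n$. Comparing volumes gives $n\ge c\delta_n^{-\beta}$. Hence $r_n\ge cn^{-2/\beta}$ infinitely often, and $2/\beta=4/(d(2-\theta))$. ∎

## A.6 Proof of Corollaries 4.4 and 4.5

Under $P_0$, the gradient at each query is a nondegenerate Gaussian vector given the preceding history, because the Matérn spectral density is positive. Almost surely, then, no query is an interior maximizer.

A regret of sharp order $n^{-p}$ is summable if $p>1$, as is a stretched exponential regret. If $p\le1$ and $x^*$ is never queried, then $nr_n\not\to0$. Since $r_n$ is nonincreasing, it is not summable. The table now follows from Corollary 3.5, and the last assertion of Corollary 4.4 follows from Theorem 3.1.

For Corollary 4.5, take the nearest neighbor SP with $\hat\sigma_n=\Delta(\cdot,X_n)^\theta$ and $\theta=2-4/(dp)\in(0,2)$. Among equidistant neighbors, use the largest observed value. This makes $W_n$ upper semicontinuous, so its maximum is attained. By Proposition 4.3, the regret has sharp order $n^{-p}$, and hence $\mathcal F_\circ\subset\Omega$.

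Let $P$ be the prior from Theorem 3.4, and start its EI algorithm at $x_1$. On the event that the two algorithms have made the same queries so far, they have the same posterior. By part 3 of that theorem and induction, all their queries agree on $\mathcal F_\circ$, outside a set of $P_0$-probability at most $\epsilon$. ∎
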